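\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{\bf Worst-case efficiency of platform competition\\ for revenue and throughput}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider any number of platforms that match customers with workers, where every user has her own preferences over the platforms and chooses individually. When the platforms compete for revenue through flat commissions and prices clear the market, we determine the worst-case efficiency of equilibrium. It is an explicit functional of the supply and demand curves of the users whom each platform serves in the first best. If these curves are log-concave, every coarse correlated equilibrium retains at least a fraction $\frac12(1-e^{-2})e^{-2/(e^2-1)}\approx0.316$ of the optimal gains from trade, and at least $(1-e^{-1})e^{-1/(e-1)}\approx0.353$ if the workers freelance. When the number of platforms is unrestricted, both constants are best possible, even for pure Nash equilibria. We also study price competition for throughput, with the long side of a platform rationed by waiting. If participation is elastic, the market clears in every coarse correlated equilibrium of a duopoly. If users also have no ties, it clears in every pure Nash equilibrium with any number of platforms.
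\end{abstract}

\section{Introduction and related work}

Rides, deliveries and household services are increasingly traded through platforms that take a commission on each transaction. Several platforms usually serve one market. Some users are loyal to one of them, and others move freely among them. A basic question about such markets is how much of the gains from trade survives when the terms of trade are set by competing intermediaries.

Sood, Kulkarni and Moharir~\cite{SKM} study two platforms that compete for throughput or revenue, with loyal customers and freelance workers. In their model each platform chooses between two prices, and both take the same commission. Users are allocated so as to maximize their aggregate utility. Since this does not single out an allocation, the ratio of the two market shares is fixed in advance. They characterize the pure equilibria and leave three questions open: individual utility maximization by users, asymmetric commissions, and the efficiency lost to the intermediaries.

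We take up the three questions together. We allow any number of platforms and arbitrary prices, and we replace the fixed market shares by a distribution of user preferences. The main difficulty is that a platform which attracts a rival's customer also releases the rival's worker. The effect travels through the market, and two platforms can turn out to be complements although every user regards them as substitutes. Nor need the demand left to one platform inherit any regularity from the underlying curves. Our results are as follows.

\begin{enumerate}
\item \emph{Throughput competition clears the market.} Let commission schedules be given, and let participation be elastic. In a duopoly, every coarse correlated equilibrium yields a competitive allocation, however the users' allocation is selected (Theorem~\ref{thm:two}). With any number of platforms and no ties in users' preferences, the pure equilibria are exactly the prices that yield a competitive allocation (Theorem~\ref{thm:many}).

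\item \emph{The worst-case loss from revenue competition has an exact formula.} This is the main result. Let platforms choose flat commissions, and let prices clear the market. Let $Q(s)$ be the volume that a platform's first-best users would trade among themselves at commission $s$. In every coarse correlated equilibrium, the gains from trade are at least the sum of the platforms' first-best gains, each multiplied by
\[
\rho_\kappa(Q)=\min_{R\ge0}\ \frac{R+\frac1\kappa\int_0^\infty\big(Q(s)-R/s\big)^+ds}{\int_0^\infty Q(s)\,ds}.
\]
Here $\kappa=2$ in general, and $\kappa=1$ if workers freelance (Theorem~\ref{thm:main}). For every bounded curve with bounded support, pure equilibria of markets with many platforms approach this factor (Theorem~\ref{thm:tight}). The constants in the abstract are its infima over log-concave curves.

\item \emph{Full loyalty gives a better constant for pure equilibria.} If each customer uses one platform, workers freelance, and the curves are smooth, strictly monotone and log-concave, then pure equilibria of the commission game retain a fraction $1/(e-1)$. This is also the worst case for a monopoly (Theorem~\ref{thm:loyal}).
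\end{enumerate}

The literature on platform competition~\cite{RT,Arm,TLWZ} mostly describes equilibrium fees through first-order conditions. Rochet and Tirole~\cite{RT} also treat platforms that maximize volume, in a model where volume is a product of participation rates. Stahl~\cite{Stahl} asks when identical merchants produce the Walrasian outcome, and Blume et al.~\cite{BEKT} prove efficiency when intermediaries can quote a separate price to each user. Welfare guarantees are known for a single platform or broker~\cite{BGKM,BCCS,HHPS} and for one-sided Cournot markets~\cite{AR}. Eden, Ma and Parkes~\cite{EMP} bound the price of anarchy of sellers' decisions to join one or several platforms, in terms of a cap on the fee. We know of no earlier guarantee for competing platforms that choose uncapped commissions under arbitrary patterns of loyalty on both sides.

Several of our tools are borrowed. Rationing the long side at fixed prices goes back to Dr\`eze~\cite{Dreze}; see Herings~\cite{Herings} for matching markets, and Galichon and Hsieh~\cite{GH} for the version with waiting. Section~\ref{sec:alloc} adapts familiar properties of these models and of the assignment game~\cite{SS}. The last step in the proof of Theorem~\ref{thm:main} is a smoothness argument~\cite{Rough15,ST}, and the idea of expressing a price of anarchy through a single curve comes from selfish routing~\cite{Rough03}. The main new ingredients are Lemma~\ref{lem:key} and the construction that matches it.

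Section~\ref{sec:model} sets out the model, and Section~\ref{sec:alloc} describes how users are allocated. Sections~\ref{sec:thr} and~\ref{sec:rev} treat the throughput and revenue games. Section~\ref{sec:disc} specializes the results to particular markets, and Section~\ref{sec:sum} concludes. The longer proofs are in the Appendix.

\section{Problem setting}\label{sec:model}

The set of platforms is $N=\{1,\dots,n\}$. A transaction needs one customer and one worker on the same platform. We write $x(J)=\sum_{j\in J}x_j$.

\subsection{Supply and demand}

There are finite masses of customers and workers, and the users of any type may be split among several options. A customer has a value $v_i\in[-\infty,\infty)$ for service on Platform $i$. A worker has a cost $m_i\in(-\infty,\infty]$ of serving there. An infinite entry means that the user never uses that platform, so every pattern of loyalty is allowed. We say that \emph{workers freelance} if $m_1=\dots=m_n<\infty$ for every worker. In that case $w(r)$ denotes the mass of workers with cost at most $r$. The following assumption is in force throughout.

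\begin{assumption}[Supply and demand]\label{as:basic}
For each $i$, the functions $v_i^+$ and $(-m_i)^+$ are integrable, and each of $v_i$ and $m_i$ is finite for a positive mass of users.
\end{assumption}

\subsection{Platforms' objectives}

Platform $i$ posts a price $p_i\in\R$ and pays the wage $g_i(p_i)$, where $g_i$ is an increasing bijection of $\R$. Examples are the proportional commission $g_i(p)=\gamma_ip$ and the flat commission $g_i(p)=p-\tau_i$. The platform's \emph{throughput} $x_i$ is its mass of transactions. It is \emph{active} if $x_i>0$ and \emph{idle} otherwise. In Section~\ref{sec:thr} it chooses $p_i$ to maximize $x_i$. In Section~\ref{sec:rev} it chooses a flat commission to maximize its \emph{revenue} $\tau_ix_i$.

A \emph{coarse correlated equilibrium} (CCE) is a distribution over action profiles under which no platform gains in expectation by committing to a fixed action. Pure and mixed Nash equilibria are special cases.

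\subsection{Users' objective}

As in~\cite{SKM}, a user suffers a disutility from being unmatched. We let her wait until she is matched, and we include the expected disutility of waiting, which is the same for all users on one side of a platform, in an \emph{effective price} $P_i\in(-\infty,\infty]$ or an \emph{effective wage} $W_i\in[-\infty,\infty)$. A customer obtains $v_i-P_i$ on Platform $i$, a worker obtains $W_i-m_i$, and staying out gives $0$.

Let $D(P)$ and $S(W)$ be the sets of demand and supply vectors that can result when every user takes a best option. These correspondences are bounded, have nonempty convex values, and have closed graphs. We ignore null sets of users. The next two assumptions are used only for the throughput game.

\begin{assumption}[Elastic participation]\label{as:elastic}
(a) No $v_i$ or $m_i$ has an atom at a finite value. (b) If Platform $j$ is a best option at $P$ for a positive mass of customers, then for every $\varepsilon>0$ a positive mass of customers has $v_k<P_k$ for all $k$ and $v_j>P_j-\varepsilon$. The symmetric condition holds for workers.
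\end{assumption}

\begin{assumption}[No ties]\label{as:ties}
For $j\ne k$, neither $v_j-v_k$ nor $m_j-m_k$ has an atom among the users for whom both entries are finite.
\end{assumption}

Assumption~\ref{as:elastic}(b) says that better terms on an active platform bring new users into the market. To illustrate, say that a side has \emph{identical services} if each user has one value or cost, which applies on a set of usable platforms drawn independently of it. Assumption~\ref{as:elastic} holds for identical services if the demand and supply curves are continuous, and strictly monotone wherever they are positive. Both assumptions hold if, given a user's set of usable platforms, her finite entries have an everywhere positive joint density.

\section{Allocation of users}\label{sec:alloc}

An \emph{allocation} at posted prices $p$ consists of effective prices $P$, effective wages $W$ and a choice for each user, such that:
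\begin{enumerate}
\item[a)] every user takes a best option;
\item[b)] each Platform $i$ is chosen by the same mass $x_i$ of customers and of workers;
\item[c)] $P_i\ge p_i$ and $W_i\le g_i(p_i)$ for each $i$, with at least one equality.
\end{enumerate}
Condition c) says that only the long side of a platform waits. It implies $W_i\le g_i(P_i)$. We call $(P_i,W_i)$ the \emph{terms} of Platform $i$, and say that it has \emph{no waiting} if both equalities hold in c).

A price vector is \emph{market clearing} if it admits an allocation with no waiting anywhere. An allocation is \emph{competitive} if it can be turned into one with no waiting anywhere by changing only the posted prices and terms of idle platforms. A \emph{selection} picks an allocation for each action profile, with measurable throughputs.

\begin{lemma}[Existence]\label{lem:exist}
Let $F\subseteq N$ and fix $p_j$ for $j\notin F$. There are prices for the platforms in $F$ and an allocation with no waiting on $F$. In particular, every price vector admits an allocation, and market clearing prices exist.
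\end{lemma}
\begin{proof}
For $\theta\in\R^n$, give Platform $j$ the terms $(\theta_j,g_j(\theta_j))$ if $j\in F$, and $(p_j+\theta_j^+,\,g_j(p_j)-(-\theta_j)^+)$ otherwise. Kakutani's theorem gives $\theta\in[-B,B]^n$ and an excess demand $z\in D(P)-S(W)$ such that $z_j>0$ only if $\theta_j=B$, and $z_j<0$ only if $\theta_j=-B$. Let $B\to\infty$ along a sequence on which demand and supply converge and $\theta$ converges in $[-\infty,\infty]^n$.

Suppose that $J=\{j\in F:\theta_j\to\infty\}$ is nonempty. Demand on $J$ tends to zero. Supply on $J$ stays bounded away from zero, because the other wages are bounded above. Hence eventually $z_j<0$ for some $j\in J$, a contradiction. Symmetrically, no coordinate in $F$ tends to $-\infty$. In the limit, $z_j>0$ would force $P_j=\infty$ and thus zero demand on $j$, which is absurd. Likewise $z_j<0$ is impossible.
\end{proof}

\begin{lemma}[Substitution]\label{lem:sub}
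Let Assumption~\ref{as:elastic} hold, and let $x\in D(P)$ and $x'\in D(P')$. Suppose that $P'_j\ge P_j$ on $J$ and $P'_j\le P_j$ off $J$. Suppose also that these inequalities are all strict on $J$, or all strict off $J$, or that Assumption~\ref{as:ties} holds. Then $x'(J)\le x(J)$.

The inequality is strict if $P'_j>P_j$ and $x'_j>0$ for some $j$. Under Assumption~\ref{as:ties}, it is also strict if $P'_j>P_j$ and $x_j>0$ for some $j$. The same statements hold for workers, with lower wages in place of higher prices.
\end{lemma}
\begin{proof}
A customer who uses $j\in J$ at $P'$ has positive utility there. At $P$ she strictly prefers $j$ to staying out and to every platform off $J$, so she uses $J$. If $P'_j>P_j$ and $x'_j>0$, Assumption~\ref{as:elastic}(b) gives a positive mass of customers who stay out at $P'$ and use $J$ at $P$. For the remaining claim, $D$ is single-valued and continuous. First raise $P_j$ so slightly that $j$ keeps positive demand, and then apply the earlier claims to the two steps.
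\end{proof}

\begin{lemma}[Uniqueness]\label{lem:unique}
Let Assumptions~\ref{as:elastic} and~\ref{as:ties} hold, and let $x=D(P)=S(W)$ and $x'=D(P')=S(W')$. Suppose that for each $j$ the terms $(P_j,W_j)$ and $(P'_j,W'_j)$ are comparable in the coordinatewise order. Then $x=x'$, and the terms agree on every active platform.
\end{lemma}
\begin{proof}
Let $J$ consist of all platforms whose primed terms are larger and different, together with any set of platforms whose terms agree. Lemma~\ref{lem:sub} gives $x'(J)\le x(J)$ for customers and the reverse for workers. Neither inequality is strict, so platforms with larger primed terms are idle in both cases. By symmetry, so are those with smaller primed terms. If the terms of $j$ agree, comparing $J$ with and without $j$ gives $x_j=x'_j$.
\end{proof}

By c), two allocations give a platform comparable terms if it posts the same price in both. The same is true if it has no waiting in either.

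An assignment of users is \emph{balanced} if it satisfies b). Its \emph{gains from trade} are the total value of the customers served minus the total cost of their workers. For flat commissions $\tau\in\R^n$, its \emph{user surplus} is the gains from trade minus $\tau\cdot x$. Let $V(\tau)$ be the largest user surplus, and let $\OPT=V(0)$. Define
\[
\Lambda(\tau,r)=\int\max_j\,(v_j-r_j-\tau_j)^++\int\max_j\,(r_j-m_j)^+ ,
\]
where the integrals run over customers and workers respectively.

\begin{lemma}[Aggregate utility]\label{lem:dual}
Under flat commissions $\tau$, the competitive allocations are exactly the balanced assignments that maximize user surplus, and $V(\tau)=\min_r\Lambda(\tau,r)$. The function $V$ is finite and convex, and the set of competitive throughput vectors is $-\partial V(\tau)$.
\end{lemma}
\begin{proof}
The user surplus of a balanced assignment is at most $\Lambda(\tau,r)$. Equality holds exactly when every user takes a best option at prices $r+\tau$ and wages $r$. By Lemma~\ref{lem:exist} equality is attained, which proves the first sentence. As a maximum of affine functions, $V$ is convex, and every maximizer has $-x\in\partial V(\tau)$.

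Conversely, let $-x\in\partial V(\tau)$ and let $r$ minimize $\Lambda(\tau,\cdot)$. Then $(-x,0)\in\partial\Lambda(\tau,r)$. Taking subgradients under the integrals gives $\partial\Lambda(\tau,r)=\{(-a,b-a):a\in D(r+\tau),\ b\in S(r)\}$. Hence $x\in D(r+\tau)\cap S(r)$.
\end{proof}

\section{Equilibria of throughput competition}\label{sec:thr}

Here the schedules $g_i$ are given, and each platform posts a price to maximize its throughput. We treat two platforms first.

\subsection{Two platforms}

Ties are allowed in this case, so freelance workers are covered and the allocation at given prices need not be unique. The conclusion does not depend on how it is selected.

\begin{theorem}[Duopoly]\label{thm:two}
Let $n=2$, let Assumption~\ref{as:elastic} hold, and fix any selection. Let $p^*$ be market clearing, and let $x^*$ be the throughput vector selected at $p^*$.
\begin{enumerate}
\item Posting $p_i^*$ gives Platform $i$ at least $x_i^*$, whatever its rival posts.
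\item Total throughput never exceeds $x^*(N)$, and reaches it only in competitive allocations.
\item The vector $p^*$ is a Nash equilibrium. In every CCE the allocation is competitive with probability one.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:two}. Parts 1 and 2 also exclude collusion. If the game is repeated with a common discount factor, they force every Nash equilibrium to be competitive in every period.

\subsection{Any number of platforms}

\begin{theorem}[Oligopoly]\label{thm:many}
Let Assumptions~\ref{as:elastic} and~\ref{as:ties} hold. Then throughputs do not depend on the selection. A price vector is a pure Nash equilibrium if and only if its allocation is competitive. Pure equilibria exist, and they all have the same throughputs and the same prices on active platforms.
\end{theorem}
The proof is in Appendix~\ref{app:many}. By Lemma~\ref{lem:dual}, the equilibria in both theorems maximize user surplus given the commissions $\tau_i=p_i^*-g_i(p_i^*)$ taken at market clearing prices. Thus the aggregate utility maximization postulated in~\cite{SKM} emerges in equilibrium, and any inefficiency is due to the commissions. We now let the platforms choose those.

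\section{Equilibria of revenue competition}\label{sec:rev}

In the \emph{commission game}, each Platform $i$ chooses a flat commission $\tau_i\ge0$. An arbitrary selection picks a competitive allocation, with throughputs $x(\tau)$, and Platform $i$ earns $\tau_ix_i(\tau)$. The gains from trade are $V(\tau)+\tau\cdot x(\tau)$.

Once a positive flat commission is fixed, pricing for revenue is the same as pricing for throughput. Section~\ref{sec:thr} therefore justifies market clearing in the cases that it covers, provided a platform with zero commission also prices for throughput. In other cases, including the examples of Theorem~\ref{thm:tight}, market clearing is part of the model.

Equilibria exist at least when values are bounded above and costs are bounded below. Simon and Zame~\cite{SZ} show that a bounded, upper hemicontinuous payoff correspondence with nonempty compact convex values, on compact metric action sets, has a measurable selection with a mixed Nash equilibrium. Here large commissions earn nothing, and Lemma~\ref{lem:dual} gives the other hypotheses.

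\subsection{The efficiency guarantee}

Fix a \emph{benchmark}, by which we mean a competitive allocation for some commissions $\tau^\circ\ge0$. The main case is the \emph{first best}, $\tau^\circ=0$. Let $\mathcal C_i$ and $\mathcal W_i$ be the customers and workers on Platform $i$ in the benchmark, and let $x_i^\circ$ be their common mass. Let $c_i^\circ(p)$ be the mass of $\mathcal C_i$ with $v_i\ge p$, and $w_i^\circ(r)$ the mass of $\mathcal W_i$ with $m_i\le r$. The \emph{trade curve} of Platform $i$ is
\[
Q_i(s)=\sup_{r}\ \min\{c_i^\circ(r+s),\,w_i^\circ(r)\},\qquad s\ge0.
\]
Pair $\mathcal C_i$ in decreasing order of value with $\mathcal W_i$ in increasing order of cost. Then $Q_i(s)$ is the mass of pairs whose value exceeds their cost by at least $s$. Hence $\Gamma_i=\int_0^\infty Q_i$ is the benchmark's gains from trade on Platform $i$. Put $\Gamma=\sum_i\Gamma_i$, so that $\Gamma=\OPT$ in the first best.

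If workers freelance, we divide each type of employed worker among the platforms in proportion to $x^\circ$. This keeps the benchmark competitive, and gives
\begin{equation}\label{eq:prop}
w_i^\circ(r)=\frac{x_i^\circ}{x^\circ(N)}\min\{w(r),x^\circ(N)\}\qquad\text{whenever }x_i^\circ>0.
\end{equation}
We set $\kappa=1$ if workers freelance, and $\kappa=2$ otherwise.

\begin{lemma}\label{lem:key}
For every benchmark, every selection and every $\tau\ge0$,
\[
\Gamma\le\kappa V(\tau)+\sum_{i}\int_0^\infty\min\{Q_i(s),\,x_i(s,\tau_{-i})\}\,ds .
\]
\end{lemma}
The proof is in Appendix~\ref{app:key}. The minimum with $Q_i$ is what allows us to avoid any regularity assumption on the residual demand $x_i(\cdot,\tau_{-i})$.

\begin{theorem}[Efficiency of revenue competition]\label{thm:main}
For every benchmark and every selection, the expected gains from trade in any CCE of the commission game are at least
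\[
\sum_i\ \min_{R\ge0}\Big[R+\frac1\kappa\int_0^\infty\Big(Q_i(s)-\frac Rs\Big)^+ds\Big]=\sum_{i:\,\Gamma_i>0}\rho_\kappa(Q_i)\,\Gamma_i .
\]
\end{theorem}
\begin{proof}
Let $R_i$ be the expected revenue of Platform $i$. Committing to a commission $s$ is unprofitable, so $\mathbb E\,x_i(s,\tau_{-i})\le R_i/s$. Taking expectations in Lemma~\ref{lem:key} gives
\[
\kappa\,\mathbb EV(\tau)\ge\sum_i\int_0^\infty\big(Q_i(s)-\min\{Q_i(s),R_i/s\}\big)ds=\sum_i\int_0^\infty\big(Q_i(s)-R_i/s\big)^+ds .
\]
The expected gains from trade equal $\mathbb EV(\tau)+\sum_iR_i$.
\end{proof}

\subsection{Tightness}

A \emph{rescaling} of $Q$ is a curve equal almost everywhere to $s\mapsto aQ(bs)$, for some $a,b>0$. Rescaling does not change $\rho_\kappa$.

\begin{theorem}[Tightness]\label{thm:tight}
Let $Q\ge0$ be nonincreasing and bounded, with bounded support and positive integral. Let $\kappa\in\{1,2\}$ and $\varepsilon>0$. There is a market with finitely many platforms, in which workers freelance if $\kappa=1$, with the following properties.
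\begin{enumerate}
\item In a first-best benchmark, every nonzero trade curve is a rescaling of $Q$, except for one linear curve whose integral is at most $\varepsilon\,\OPT$.
\item For some selection, the commission game has a pure Nash equilibrium whose gains from trade are at most $(\rho_\kappa(Q)+\varepsilon)\,\OPT$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:tight}. Two effects combine in these markets. A platform abandons its own users in order to charge a large commission to a few users who belong elsewhere. When $\kappa=2$, a single poor match also keeps a customer from one platform and a worker from another.

\section{Discussion}\label{sec:disc}

We evaluate the guarantee under several market conditions. Write $E=e^\kappa$. Since $\int_t^{Et}ds/s=\kappa$, restricting the integral in $\rho_\kappa$ to $[t,Et]$ gives
\begin{equation}\label{eq:band}
\rho_\kappa(Q)\int_0^\infty Q\ \ge\ \frac1\kappa\int_t^{Et}Q\qquad\text{for every }t>0 .
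\end{equation}
Equality holds if $[t,Et]=\{s:sQ(s)\ge R\}$ for some $R$.

\subsection{Markets with log-concave or concave curves}

\begin{corollary}\label{cor:const}
Consider the markets with $\OPT>0$ that have a first-best benchmark whose nonzero trade curves are all log-concave, or all concave on their supports. The infimum of the ratio of expected equilibrium gains from trade to $\OPT$, over these markets and all selections, is given in Table~\ref{tab:const}. It is the same for pure Nash equilibria and for CCE.
\end{corollary}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}\hline
Trade curves & Worst-case efficiency & $\kappa=2$ (general) & $\kappa=1$ (freelance)\\\hline
Log-concave & $\frac1\kappa(1-e^{-\kappa})\,e^{-\kappa/(e^\kappa-1)}$ & $0.3161$ & $0.3532$\\\hline
Concave & $\frac1\kappa\tanh(\kappa/2)$ & $0.3808$ & $0.4621$\\\hline
\end{tabular}
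\caption{Worst-case efficiency of the commission game over all numbers of platforms.}\label{tab:const}
\end{table}

\begin{proof}
Let $H(t)=\int_t^\infty Q\big/\int_0^\infty Q$. We use Pr\'ekopa's theorem~\cite{Pre} that integrating out variables preserves log-concavity.

If $Q$ is log-concave, so is $H$, and hence $H(Et)\le H(t)^E$. Choose $t$ with $H(t)=E^{-1/(E-1)}$. Then $H(t)-H(Et)\ge(1-1/E)E^{-1/(E-1)}$.

If $Q$ is concave on its support, it lies below its tangents there, so $2|Q'(t)|\int_t^\infty Q\le Q(t)^2$. This says that $\sqrt H$ is concave on the support. Choose $t$ with $\sqrt{H(t)}=E/(E+1)$. Then $\sqrt{H(Et)}\le1/(E+1)$, and $H(t)-H(Et)\ge(E-1)/(E+1)=\tanh(\kappa/2)$.

Theorem~\ref{thm:main} and \eqref{eq:band} now give the lower bounds. All these inequalities for $\rho_\kappa$ are equalities for $Q(s)=e^{-s}$ and $Q(s)=(1-s)^+$ respectively. Apply Theorem~\ref{thm:tight} to the second curve, and to truncations of the first. Truncation costs nothing in the limit, because $\rho_\kappa$ is continuous under $L^1$ convergence.
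\end{proof}

The curve $Q_i$ is log-concave whenever $c_i^\circ$ and $w_i^\circ$ are, since minima and partial suprema preserve log-concavity. The guarantee therefore applies if each side of the market is of one of the following two kinds.
\begin{enumerate}
\item \emph{Identical services, with a continuous log-concave curve and any distribution of loyalties.} Users with the same usable platforms can be made to break ties in the same proportions, without changing throughputs. If the demand curve is $c$ and the first-best price is $p_i$, then $c_i^\circ(p)$ is a multiple of $\min\{c(p),c(p_i)\}$. Supply is similar.
\item \emph{Differentiated services, with a log-concave joint density on $\R^n$.} The users of Platform $i$ then form a convex set, and Pr\'ekopa's theorem applies.
\end{enumerate}
We do not claim that the constants are tight within these two subclasses.

\subsection{Comparison with a cartel}

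One guarantee needs no assumption on the shape of the curves. In a benchmark with commissions $\tau^\circ$ we have $Q_i=x_i^\circ$ on $[0,\tau_i^\circ]$. Take $t=\tau_i^\circ/E$ in \eqref{eq:band}. By Theorem~\ref{thm:main}, the expected gains from trade in any CCE are at least $(1-e^{-\kappa})/\kappa$ times any total revenue that the platforms could earn by setting their commissions jointly.

\subsection{Market with fully loyal customers}

\begin{theorem}\label{thm:loyal}
Suppose that workers freelance, and that each customer can use only one platform. Let $c_i$ be the demand curve of Platform $i$. Assume that $c_1,\dots,c_n$ and $w$ are positive, log-concave and continuously differentiable on $\R$, with $c_i'<0<w'$. Then every pure Nash equilibrium of the commission game has gains from trade at least $\OPT/(e-1)$. The constant cannot be improved, even for $n=1$.
\end{theorem}
The proof is in Appendix~\ref{app:loyal}. The case $c_1=\beta c$, $c_2=(1-\beta)c$ is the counterpart, under individual choice, of the market in~\cite{SKM}.

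\section{Summary}\label{sec:sum}

We studied platform competition with individually optimizing users and arbitrary loyalties. Under elastic participation, competition for throughput clears the market in every CCE of a duopoly, and in every pure equilibrium of an oligopoly without ties. For competition in flat commissions at market clearing prices, we found the exact worst-case efficiency in terms of the first-best trade curves. Questions that remain open include the exact constants for a fixed number of platforms, revenue competition with proportional commissions, and mixed equilibria of the throughput game with three or more platforms.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

Put $r_j^*=g_j(p_j^*)$. In Steps 1--3, $x^*$ is any element of $D(p^*)\cap S(r^*)$, and $(x,P,W)$ is an allocation at some prices $p$. Every comparison between $x$ and $x^*$ is an application of Lemma~\ref{lem:sub}.

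\medskip\noindent\emph{Step 1: $x(N)\le x^*(N)$, and equality implies that the allocation is competitive, with $x\in D(p^*)\cap S(r^*)$.}
Call Platform $j$ \emph{distorted} if it is active and its terms differ from $(p_j^*,r_j^*)$. Since $W_j\le g_j(P_j)$, a distorted platform has $P_j>p_j^*$ or $W_j<r_j^*$. We show that $x(N)\le x^*(N)$, with strict inequality if some platform is distorted.

If $P\ge p^*$ and $W\le r^*$, take $J=N$ on each side. Otherwise, by the symmetry between the sides and between the platforms, assume $P_1<p_1^*$. Then $W_1<r_1^*$. If also $W_2<r_2^*$, take $J=N$ for workers. If $W_2\ge r_2^*$, then $P_2\ge p_2^*$. With $J=\{1\}$, customers give $x_1\ge x_1^*$, while workers give $x_1<x_1^*$ unless $x_1=0$. So $x_1=x_1^*=0$. With $J=\{2\}$, customers give $x_2\le x_2^*$. This is strict if Platform 2 is distorted, because then $P_2>p_2^*$.

Now suppose $x(N)=x^*(N)$. Every active platform has terms $(p_j^*,r_j^*)$, so it posts $p_j^*$ and has no waiting. It remains to check that the users' choices are optimal at $(p^*,r^*)$. This is clear if both platforms are active. It is also clear if both are idle, since then $x^*=0$. Suppose that only Platform 1 is active, so that $x^*(N)=x_1$ is the mass of customers with $v_1>p_1^*$. If a positive mass strictly preferred Platform 2 at $p^*$, a positive mass would still do so at $(p_1^*,p_2^*+\varepsilon)$ for small $\varepsilon$. Assumption~\ref{as:elastic}(b) would then give a positive mass with $v_1<p_1^*$ and $v_2>p_2^*$. Hence $x^*(N)>x_1$, a contradiction. The argument for workers is the same.

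\medskip\noindent\emph{Step 2: if $p=p^*$, then $x(N)=x^*(N)$.}
If $P=p^*$ or $W=r^*$, take $J=N$. Otherwise, up to relabeling, $P_1>p_1^*$, $W_1=r_1^*$, $P_2=p_2^*$ and $W_2<r_2^*$. Then customers give $x_2\ge x_2^*$, and workers give $x_1\ge x_1^*$. Step 1 gives equality.

\medskip\noindent\emph{Step 3: if $p_1=p_1^*$ and $p_2\ne p_2^*$, then $x_1\ge x_1^*$.}
By the symmetry between the sides, assume $p_2<p_2^*$, so that $W_2<r_2^*$. If $W_1=r_1^*$, workers give the claim. Otherwise $W_1<r_1^*$ and $P_1=p_1^*$. If $P_2>p_2^*$, customers give the claim. If $P_2\le p_2^*$, customers give $x(N)\ge x^*(N)$, while workers give $x(N)<x^*(N)$ unless $x=0$. Hence $x=x^*=0$.

\medskip
By Steps 1 and 2, we may take $x^*$ to be the vector selected at $p^*$. Parts 1 and 2 follow. Together they show that a platform deviating from $p^*$ gets at most its throughput at $p^*$. In a CCE, part 1 gives $\mathbb E\,x_i\ge x_i^*$ for both platforms. By part 2, $x(N)=x^*(N)$ almost surely, and the allocation is then competitive. \qed

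\section{Proof of Theorem~\ref{thm:many}}\label{app:many}

By Lemma~\ref{lem:unique}, the posted prices determine the throughputs and the terms of active platforms. Let $(x,P,W)$ be an allocation at $p$, and let $(x',P',W')$ be an allocation at $(p_i',p_{-i})$ with no waiting on $i$. We claim that
\begin{equation}\label{eq:br}
x_i\le x_i',\quad\text{with strict inequality if $x_i>0$ and the two terms of $i$ differ.}
\end{equation}
If the terms of $i$ agree, Lemma~\ref{lem:unique} applies. Suppose that they differ and that $x_i>0$. Since $W_i\le g_i(P_i)$ and $W_i'=g_i(P_i')$, we have $P_i>P_i'$ or $W_i<W_i'$. By symmetry assume the former. The terms of every other platform are comparable. Let $J=\{j\ne i:(P_j,W_j)\ge(P_j',W_j')\}$. Lemma~\ref{lem:sub} for customers gives
\[
x(J)+x_i<x'(J)+x_i'.
\]
If $W_i\ge W_i'$, the same lemma for workers contradicts this. So $W_i<W_i'$, and the lemma for workers gives $x(J)\ge x'(J)$. Hence $x_i<x_i'$, which proves \eqref{eq:br}.

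Suppose that the allocation at $p$ is competitive. After repricing Platform $i$ if it is idle, we have an allocation with the same throughputs and no waiting on $i$. By \eqref{eq:br}, no price gives $i$ more. So $p$ is an equilibrium.

Conversely, let $p$ be an equilibrium. For each $i$, Lemma~\ref{lem:exist} with $F=\{i\}$ gives a price $p_i'$ and an allocation $(x',P',W')$ as above. The equilibrium condition gives $x_i\ge x_i'$. If $i$ is active, \eqref{eq:br} shows that its two terms agree, so it has no waiting. If $i$ is idle, it is idle in both allocations. Replace its terms in both by $(\infty,-\infty)$. By Lemma~\ref{lem:unique}, the active platforms and their terms agree, so each user has the same utility in both allocations. Hence no user strictly prefers the terms $(p_i',g_i(p_i'))$ to her current choice. Repricing all idle platforms in this way shows that the allocation is competitive.

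Existence follows from Lemma~\ref{lem:exist}. Uniqueness follows from Lemma~\ref{lem:unique}, applied to two allocations with no waiting. \qed

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

We add auxiliary platforms, called \emph{entrants}, and call the platforms in $N$ \emph{incumbents}. Competitive allocations are taken with no waiting anywhere. We use two observations.

First, suppose that the users of an entrant have the same values and costs there as on Platform $i$. If the entrant is active, its price is at most that of $i$ and its wage is at least that of $i$. So its commission is at most $\tau_i$.

Second, let $0\le t<\tau_i$, and take the selected allocation for $(t,\tau_{-i})$. Rename its Platform $i$ as an entrant, open to everyone. Add an idle incumbent $i$ with the same wage and with commission $\tau_i$. All choices remain optimal. We call the result \emph{allocation A}. In it the incumbents charge $\tau$, and the entrant charges $t$ and has throughput $x_i(t,\tau_{-i})$.

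\subsection*{The general case, $\kappa=2$}

In the allocation for $\tau$, pair the customers and workers of each platform at random. The surplus of a pair is the sum of its two utilities. It is nonnegative, and the total over all pairs is $V(\tau)$. Let $L_i$ be the total surplus of the pairs with a member in $\mathcal C_i\cup\mathcal W_i$. Each pair is counted for at most two indices, so $\sum_iL_i\le2V(\tau)$. It suffices to prove, for each $i$ with $x_i^\circ>0$, that
\begin{equation}\label{eq:one}
\Gamma_i-L_i\le\int_0^\infty\min\{Q_i(s),x_i(s,\tau_{-i})\}\,ds .
\end{equation}

Keep the incumbents at $\tau$. Add one entrant, which is a copy of Platform $i$ open only to $\mathcal C_i\cup\mathcal W_i$. When it charges $s$, let $\tilde V(s)$ be the largest user surplus, and let $y(s)$ be its throughput in some competitive allocation. For $s>\tau_i$ we have $y(s)=0$ and $\tilde V(s)=V(\tau)$. At $s=0$, one balanced assignment dissolves the pairs counted in $L_i$ and places $\mathcal C_i\cup\mathcal W_i$ on the entrant. By Lemma~\ref{lem:dual},
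\[
\int_0^\infty y(s)\,ds=\tilde V(0)-V(\tau)\ge\Gamma_i-L_i .
\]
The entrant's users have nonnegative utility, so $y(s)\le Q_i(s)$. We claim that
\begin{equation}\label{eq:mono}
y(s)\le x_i(t,\tau_{-i})\qquad\text{for }0\le t<s\le\tau_i .
\end{equation}
By Lemma~\ref{lem:dual}, $x_i(\cdot,\tau_{-i})$ is nonincreasing, and hence continuous almost everywhere. So \eqref{eq:mono} gives $y(s)\le x_i(s,\tau_{-i})$ for almost every $s$, and \eqref{eq:one} follows.

To prove \eqref{eq:mono}, let B be the allocation that defines $y(s)$. From A to B, the price and the wage of incumbent $j$ rise by a common amount $\delta_j\in\R$. The entrant's wage rises by some $\delta\in\R$, and its price rises by $\delta+s-t$. Choose $z\ne0$ with $\delta<z<\delta+s-t$.

Suppose that $z>0$, and let $J=\{j\in N:\delta_j>z\}$. Consider a customer who uses $J$ or the entrant in B. In A her choice is better by more than $z$, while staying out and the incumbents off $J$ are better by at most $z$. So she uses $J$ or the entrant in A, and
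\begin{equation}\label{eq:cut}
y(s)+x^{\rm B}(J)\le x_i(t,\tau_{-i})+x^{\rm A}(J).
\end{equation}
Next consider a worker who uses $J$ in A. In B her choice is better by more than $z$. Every option off $J$, including the entrant, is unavailable or better by at most $z$. So $x^{\rm A}(J)\le x^{\rm B}(J)$, and \eqref{eq:mono} follows.

Suppose that $z<0$, and let $J=\{j\in N:\delta_j<z\}$. A worker who uses $J$ or the entrant in B finds her choice better by more than $|z|$ in A, while staying out and the incumbents off $J$ are better by at most $|z|$. This gives \eqref{eq:cut}. A customer who uses $J$ in A finds her choice better by more than $|z|$ in B, and every available option off $J$ better by at most $|z|$. Again $x^{\rm A}(J)\le x^{\rm B}(J)$, and \eqref{eq:mono} follows.

\subsection*{Freelance workers, $\kappa=1$}

Let $I=\{i:x_i^\circ>0\}$, which we may assume is nonempty. Keep the incumbents at $\tau$, and add one entrant for each $i\in I$. Entrant $i$ is a copy of Platform $i$, open to $\mathcal C_i$ and to all workers. Let $\tilde V(s)$ be the largest user surplus when the entrants charge $s\in\R^I$. Then $\tilde V((\tau_i)_{i\in I})=V(\tau)$, and
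\[
\tilde V(s)\ge\sum_{i\in I'}(\Gamma_i-s_ix_i^\circ)\qquad\text{for every }I'\subseteq I .
\]
For $0<\theta<1$, define $\Phi(\theta)=\min_s[\tilde V(s)+\theta\,s\cdot x^\circ]$. Taking $I'=\{i:s_i<0\}$ shows that the objective is coercive, so a minimizer $s(\theta)$ exists. Averaging the bounds for $I'=I$ and $I'=\emptyset$ gives $\Phi(\theta)\ge\theta\Gamma$. Also $\Phi(\theta)\le V(\tau)+\theta\,\tau\cdot x^\circ$. Hence
\begin{equation}\label{eq:path}
\Gamma-V(\tau)\le\Phi(1-)-\Phi(0+).
\end{equation}
The function $\Phi$ is concave, with $\Phi'(\theta)=s(\theta)\cdot x^\circ$ almost everywhere.

We have $-\theta x^\circ\in\partial\tilde V(s(\theta))$, and this extends to a subgradient in all the commissions. By Lemma~\ref{lem:dual}, there is a competitive allocation B in which entrant $i$ charges $s_i(\theta)$ and has throughput $\theta x_i^\circ$. In particular $s_i(\theta)\le\tau_i$. We claim that
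\begin{equation}\label{eq:free}
\theta x_i^\circ\le y_i(t):=\min\{Q_i(t),x_i(t,\tau_{-i})\}\qquad\text{for }0\le t<s_i(\theta).
\end{equation}
Since workers freelance, active platforms pay the highest wage. By raising the wages and prices of idle platforms, we may assume a common wage $r^{\rm A}$ in A and a common wage $r^{\rm B}$ in B. We have $c_i^\circ(r^{\rm B}+t)\ge\theta x_i^\circ$ and $w(r^{\rm B})\ge\theta x^\circ(N)$. With \eqref{eq:prop}, this gives $Q_i(t)\ge\theta x_i^\circ$.

From A to B, all incumbents' prices rise by $\delta=r^{\rm B}-r^{\rm A}$, and the price of entrant $i$ rises by strictly more. If $\delta\ge0$, every customer of entrant $i$ in B also uses it in A, which proves \eqref{eq:free}. Suppose that $\delta<0$, and let $X^{\rm A}$ and $X^{\rm B}$ be the total throughputs. Every worker employed in B is employed in A, so $X^{\rm B}\le X^{\rm A}$. A customer who uses an incumbent in A strictly prefers it in B to staying out and to entrant $i$. So $X^{\rm A}-x_i(t,\tau_{-i})\le X^{\rm B}-\theta x_i^\circ$, and \eqref{eq:free} follows again.

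By \eqref{eq:free}, $s_i(\theta)$ is at most the length of $\{t\ge0:y_i(t)\ge\theta x_i^\circ\}$. Multiply by $x_i^\circ$, sum over $i$, and integrate over $\theta$. The right side of \eqref{eq:path} is then at most $\sum_i\int_0^\infty y_i$. \qed

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

Let $\bar q=Q(0+)$, and let $G(q)=\sup\{s:Q(s)>q\}$ for $0<q<\bar q$. This function is nonincreasing, and bounded by some $\bar G$. Computing one area in two ways gives $\int(Q(s)-R/s)^+ds=\int(G(q)-R/q)^+dq$. The numerator of $\rho_\kappa$ is continuous in $R$, and it equals $R$ once $R\ge\sup_q qG(q)$. So we can fix $R$ with $0<R<\sup_q qG(q)$ that comes arbitrarily close to minimizing it.

Let $q_1=\inf\{q:qG(q)>R\}>0$, and call $(0,q_1)$ the \emph{tail}. On the tail, $R/q_1\le G(q)\le R/q$. Let $u(q)$ be $(G(q)-R/q)^+$ rounded up to a multiple of a small $\eta\in(0,R/\bar q]$. Then $u$ takes finitely many values, vanishes on the tail, and satisfies
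\begin{equation}\label{eq:u}
0\le G(q)-u(q)\le R/q .
\end{equation}
A \emph{class} is a level set of $u$ that has positive measure and a positive value of $u$. Fix a large integer $K$, and then fix $\lambda>(K+1)\bar Gq_1/R$. For $1\le k\le K$, put
\[
f_k=\lambda^{k+1}R/q_1,\qquad h_k=(k+1)\lambda^{-k-1}q_1/2 .
\]
Then
\begin{equation}\label{eq:scale}
2f_kh_k=(k+1)R,\qquad \lambda^k\bar G<f_k,\qquad 2\lambda^k\bar Gh_k<R .
\end{equation}

\medskip\noindent\emph{The market for $\kappa=2$.}
Values and costs not listed are infinite, meaning that the platform is unusable. Level $k\in\{1,\dots,K\}$ has two platforms $A_k$ and $B_k$, and it is built as follows.
\begin{enumerate}
\item Its \emph{regular} customers and workers are indexed by $q\in(0,\bar q)$, each with density $k\lambda^{-k}$. Customer $q$ has value $\lambda^kG(q)$ on $A_k$. Worker $q$ has cost $-\lambda^kG(q)$ on $B_k$.
\item It has \emph{plain} workers with cost $0$ on $A_k$, and plain customers with value $0$ on $B_k$. Each group has mass $k\lambda^{-k}\bar q$.
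\item Each class has two identical \emph{local} platforms. On these, the regular customers of the class have value $\lambda^ku/2$, and its regular workers have cost $-\lambda^ku/2$.
\end{enumerate}
One further platform $Z$ has customers and workers indexed by $q\in(0,1)$, each with density $8h_K$. Their values on $Z$ are $4f_K(1-q)$, and their costs are $-4f_K(1-q)$.

For $k<K$, the \emph{guests} of level $k$ are the regular tail users of level $k+1$. The guests of level $K$ are the users of $Z$ with $1/2<q<3/4$. In both cases the guests have mass $2h_k$ on each side. Half of them on each side can also use $A_k$, and the other half can also use $B_k$. There they have value $f_k$ or cost $-f_k$. Negative costs are only a normalization, since adding a constant to all values and costs does not change the game.

\medskip\noindent\emph{The first best.}
Set all prices and wages to zero. Assign the regular and plain users to $A_k$ or $B_k$ of their own level, and the users of $Z$ to $Z$. These choices are optimal, because $u\le G$ and a guest of level $k$ obtains at least $f_k$. They are balanced, so they form a first best. The trade curves of $A_k$ and $B_k$ are $k\lambda^{-k}Q(s/\lambda^k)$. The curve of $Z$ is linear, with integral $32f_Kh_K=16(K+1)R$. Hence
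\[
\OPT=K(K+1)\int Q+16(K+1)R ,
\]
and part 1 holds for large $K$.

\medskip\noindent\emph{The equilibrium.}
Let the local platforms charge $0$, let $A_k$ and $B_k$ charge $2f_k$, and let $Z$ charge $4f_K$. Give a platform with commission $s$ the price $s/2$ and the wage $-s/2$. Let each class trade on its local platforms, the guests of level $k$ on $A_k$ and $B_k$, and the users of $Z$ with $q<1/2$ on $Z$. Everyone else stays out. By \eqref{eq:scale}, this is a competitive allocation, and we select it. Each of $A_k$ and $B_k$ earns $(k+1)R$. The gains from trade are at most
\[
\sum_{k=1}^K\Big(k\int u+2(k+1)R\Big)+16(K+1)R .
\]
As $K\to\infty$, the ratio of this to $\OPT$ tends to $(R+\frac12\int u)/\int Q$. By the choice of $R$ and $\eta$, this is arbitrarily close to $\rho_2(Q)$.

We now check deviations, under any selection. A local platform with a positive commission is idle, because its twin charges zero. Platform $Z$ already earns the most that it could earn without rivals.

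Let $A_k$ deviate to $s>0$ and obtain throughput $x>0$. All values on $A_k$ are at most $f_k$ and all costs are at least $-f_k$, so $s\le2f_k$. If $x\le h_k$, the revenue is therefore at most $(k+1)R$. Suppose that $x>h_k$. Then $A_k$ employs plain workers, so its wage is nonnegative and its price is at least $s$. It also serves regular customers of level $k$, so $s\le\lambda^k\bar G$.

We claim that these customers obtain at least $\lambda^ku(q)$. This is trivial if $u(q)=0$. Suppose that a positive mass of the customers of some class uses $A_k$. Then a positive mass of the workers of that class is not on its local platforms. These workers are not on $B_k$ either: if $B_k$ is active, its price is at most $f_k$, so its wage is at most $-f_k<-\lambda^k\bar G$. They therefore stay out. Hence the local wage, which equals the local price, is at most $-\lambda^ku/2$. The customers of the class can thus obtain $\lambda^ku$ locally, which proves the claim.

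It follows that the regular customers of level $k$ on $A_k$ satisfy $\lambda^k(G(q)-u(q))\ge s$. By \eqref{eq:u} they have $q\le\lambda^kR/s$, so their mass is at most $kR/s$. By \eqref{eq:scale}, the revenue is at most $kR+\lambda^k\bar Gh_k<(k+1)R$. The argument for $B_k$ is symmetric.

\medskip\noindent\emph{The market for $\kappa=1$.}
Delete the platforms $B_k$ and the plain customers. Replace all workers by freelance workers of cost $0$, whose mass exceeds that of all customers. Every active platform then pays wage $0$, and no platform offers more. Give the customers of a class the value $\lambda^ku$ on its local platforms. Let all the guests of level $k$, who have mass $2h_k$, have value $f_k$ on $A_k$. As before, the first best assigns each customer to her own level or to $Z$, with the same shapes of trade curves. Now $\OPT=\frac12K(K+1)\int Q+8(K+1)R$.

Let the local platforms charge $0$, let $A_k$ charge $f_k$ and serve its guests, and let $Z$ charge $2f_K$. The local platforms and $Z$ cannot gain, for the reasons above. Platform $A_k$ earns $(k+1)R$. At a commission above $\lambda^k\bar G$ it can serve only guests, and earns no more. At a commission $s\le\lambda^k\bar G$, its own regular customers again satisfy $\lambda^k(G-u)\ge s$, so it earns at most $kR+2\lambda^k\bar Gh_k<(k+1)R$. The gains from trade are at most $\sum_k\big(k\int u+(k+1)R\big)+8(K+1)R$. The ratio of this to $\OPT$ tends to $(R+\int u)/\int Q$, which is arbitrarily close to $\rho_1(Q)$. \qed

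\section{Proof of Theorem~\ref{thm:loyal}}\label{app:loyal}

All platforms are active, so they pay a common wage $r$. It is determined by $\sum_ic_i(r+\tau_i)=w(r)$, and is differentiable in $\tau$. At an equilibrium put $d_i=-c_i'(r+\tau_i)$, $\sigma=w'(r)$ and $X=x(N)$. Each $\tau_i$ is positive, and the first-order condition reads
\[
\tau_i=a_i+b_i,\qquad a_i=\frac{x_i}{d_i},\qquad b_i=\frac{x_i}{\sigma+\sum_{j\ne i}d_j}.
\]
Label the platforms so that $b=b_1$ is the largest $b_i$. By Lemma~\ref{lem:dual}, $\OPT$ is at most $\Lambda$ at zero commissions and the common wage $r+b$. Log-concavity gives $c_i(r+\tau_i-y)\le x_ie^{y/a_i}$ and $w(r+y)\le Xe^{\sigma y/X}$. Hence
\[
\OPT-V(\tau)\le\sum_i\int_0^{(\tau_i-b)^+}x_ie^{y/a_i}\,dy+\int_0^bXe^{\sigma y/X}\,dy .
\]
We use $e^z-1\le z+(e-2)z^2$ for $0\le z\le1$. Since $\tau_i-b\le a_i$, the sum is at most $(e-1)\sum_ix_i(\tau_i-b)^+$. Since $d_j\ge x_j/\tau_j$, the definition of $b$ gives $b\sigma\le x_1-b\sum_{j\ne1}x_j/\tau_j\le X$. So the last integral is at most
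\[
bX+(e-2)b^2\sigma\le(e-1)bx_1+\sum_{j\ne1}x_j\Big(b-\frac{(e-2)b^2}{\tau_j}\Big)\le(e-1)\sum_jx_j\min\{b,\tau_j\}.
\]
The final step uses $b\le\tau_1$ and $b-(e-2)b^2/\tau_j\le\tau_j/(4(e-2))\le\tau_j$. Adding the two bounds gives
\[
\OPT\le V(\tau)+(e-1)\,\tau\cdot x\le(e-1)\big(V(\tau)+\tau\cdot x\big).
\]

For tightness, take one platform. Let a unit mass of customers have values $\min\{Y,1\}+\varepsilon\xi$, and let a mass $2$ of workers have costs $\varepsilon\xi$. Here $Y$ is standard exponential, and $\xi$ is an independent standard normal variable. The curves satisfy the hypotheses, by Pr\'ekopa's theorem. As $\varepsilon\to0$, the trade curve tends in $L^1$ to $e^{-s}$ truncated at $s=1$. The optimal commission tends to $1$, the gains from trade tend to $1/e$, and $\OPT$ tends to $1-1/e$. \qed

\end{document}
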